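# A Sharp Threshold for Absolute Continuity of the Minimal Risk in Finite Markov Decision Processes with Generic Rewards and No Short Cycles

Claude

*Autonomous unpublished manuscript*

Wu and Lin showed that the least probability (risk) that a total discounted reward fails to exceed a target is a distribution function of the target. This paper studies whether that function has a density. We mainly consider finite models which have no cycle of probability one and satisfy $\beta^\ell<1/2$, where $\beta$ is the discount factor and $\ell$ is the length of a shortest cycle. The inequality holds whenever $\beta<1/2$, and for any $\beta$ if the rewards vary with a sufficiently long period. For such models and almost all rewards, the results are: (i) the minimal risk is a finite mixture of continuous laws, each absolutely continuous if its information rate exceeds $\log(1/\beta)$ and singular if the rate is smaller; (ii) if every action has $N\ge2$ equally likely outcomes, the minimal risk has a square integrable density when $N\beta>1$ and is singular when $N\beta<1$, whatever the number of actions; and (iii) the information rates give the exact exponential rate of the error bound for value iteration at almost every risk level. With no assumption on cycles or on $\beta$, we obtain a square integrable density for almost all rewards when the squared outcome probabilities at each state sum to less than $\beta(1-\beta)$. An example shows that the minimal risk can have a density although the total reward is singular under every policy.

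## 1. INTRODUCTION

Consider a Markov decision process with a finite state space $S$, finite action sets $A(i)$, and discount factor $\beta\in(0,1)$. Action $a$ in state $i$ produces an *outcome* from a finite set $O(i,a)$, these sets being disjoint. Outcome $e$ has probability $p_e>0$, pays the reward $r_e$, and leads to the state $j(e)$. A sequence of outcomes $e_1,e_2,\dots$ earns
$$B=\sum_{n\ge1}\beta^{n-1}r_{e_n}.$$
The minimal risk at state $i$ and target $x$ is
$$F_i(x)=\inf_\pi P_i^\pi(B\le x),\tag{1}$$
where policies may use randomization and all past outcomes. Throughout, $\beta$ and the transition law are fixed. "Almost every $r$" refers to Lebesgue measure on reward vectors $r=(r_e)$.

This criterion was studied by White [2] and by Bouakiz and Kebir [3]. In [1, Theorem 5], Wu and Lin prove that each $F_i$ is a distribution function and that
$$F_i(x)=(TF)_i(x):=\min_{a\in A(i)}\sum_{e\in O(i,a)}p_eF_{j(e)}\Big(\frac{x-r_e}{\beta}\Big).\tag{2}$$
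(If some rewards coincide, one applies their theorem after recording the last outcome in the state.) Their result raises the question of what kind of distribution $F_i$ is. A density, when there is one, is the marginal risk of raising the target. The increments of $F_i$ also govern the error bound for value iteration given in [1].

Later work on the criterion has other aims. Ohtsubo and Toyonaga [4] give sufficient conditions for an optimal policy to exist. Brázdil et al. [5] approximate the problem by allowing a small change of target. Bertrand et al. [6] decide whether the total reward of an uncontrolled chain has atoms. That optimal probabilities can be singular functions has been known since the work of Dubins and Savage [7] on bold play.

Without control the question is classical. One action with two equally likely outcomes gives a Bernoulli convolution. This is singular when $1/\beta\in(1,2)$ is a Pisot number (Erdős [8]), and has an $L^2$ density for almost every $\beta>1/2$ (Solomyak [9]). Recent preprints [10] treat particular rational and algebraic $\beta$. For a fixed ergodic law of the outcomes, Simon, Solomyak, and Urbański [11] show under a transversality condition that absolute continuity typically holds when the entropy exceeds the contraction exponent, here $\log(1/\beta)$. The closest result we know is that of Bárány, Simon, Solomyak, and Śpiewak [12]. They allow Gibbs laws whose Hölder potentials depend on the parameter in a Hölder way.

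These theorems do not apply to (2). The equation is nonlinear, and its solution need not be the law of $B$ under any one policy. The optimal action is discontinuous in the target and depends on the parameters through the unknown solution. Our approach is to use transversality on the *quantiles* of the solution. Their dependence on the rewards can be controlled however the optimal policy changes.

Several tools are borrowed. Averaging close pairs over a parameter is the method of Peres and Solomyak [13], and the constant $1/2$ for perturbations of translations appears in [14]. The principle that singular measures carried by transverse families of curves cannot overlap is related to Alberti's rank one theorem [15]. Subsidizing one action is familiar from restless bandits, where $\beta<1/2$ implies indexability [16]. We also use an inequality of Lasota–Yorke type [17] and the method of Feng and Hu [18] for local dimensions.

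Sections 2–4 treat models with $\beta^\ell<1/2$ and no cycle of probability one. Section 2 establishes properties of almost every reward vector, and Section 3 constructs a measure on paths under which $B$ has distribution function $F_i$. Section 4 proves the threshold theorems and gives examples. Section 5 drops both assumptions and gives a sufficient condition for a density for almost every $r$; we do not obtain a sharp threshold in that generality. Section 6 applies Section 4 to value iteration.

## 2. NOTATION AND GENERIC REWARDS

Let $O(i)=\bigcup_aO(i,a)$ and $O=\bigcup_iO(i)$. For $e\in O(i,a)$ write $i(e)=i$ and $a(e)=a$. A *path* is a sequence of outcomes with $j(e_n)=i(e_{n+1})$. A finite path $u=e_1\cdots e_n$ has length $|u|=n$, initial state $i(u)$, final state $j(u)$, and weight $p(u)=p_{e_1}\cdots p_{e_n}$. Put
$$\psi_e(y)=r_e+\beta y,\qquad \psi_u=\psi_{e_1}\circ\cdots\circ\psi_{e_n},\qquad R=\max_e|r_e|/(1-\beta).$$

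A *cycle* is a nonempty path which returns to its initial state and repeats no state before that. Let $\ell$ be the least length of a cycle. Let $\lambda_-$ and $\lambda_+$ be the least and greatest values of $p(u)^{1/|u|}$ over cycles. Removing cycles from a path leaves fewer than $|S|$ outcomes, so for some $C_0\ge1$ all finite paths satisfy
$$C_0^{-1}\lambda_-^{|u|}\le p(u)\le C_0\lambda_+^{|u|}.\tag{3}$$

**Condition (C).** $\beta^\ell<1/2$ and $\lambda_+<1$.

The first inequality says that $\kappa:=\beta^\ell/(1-\beta^\ell)$ is less than 1.

Define the distribution functions
$$F_e=F_{j(e)}\circ\psi_e^{-1},\qquad F_{i,a}=\sum_{e\in O(i,a)}p_eF_e .$$
Let $\mu_i,\mu_e$ be the laws of $F_i,F_e$; they are supported in $[-R,R]$. For $0<\alpha<1$ let $Q_i(\alpha)=\inf\{x:F_i(x)\ge\alpha\}$, and define $Q_{i,a}$ and $Q_e$ likewise. By (2), $Q_i=\max_aQ_{i,a}$.

LEMMA 1. *Let $D\subset O(i)$, and add $c\ge0$ to the reward of each outcome in $D$. For $e\in O(i)$, the quantile $Q_e(\alpha)$ increases by an amount in $[c,(1+\kappa)c]$ if $e\in D$, and in $[0,\kappa c]$ if $e\notin D$. The same bounds hold for $Q_{i,a}(\alpha)$ when $O(i,a)$ is contained in $D$ or disjoint from $D$, respectively.*

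*Proof.* Visits to $i$ are at least $\ell$ stages apart. Hence the total reward of every path beginning with $e$ increases by an amount in the stated interval, say $[c_1,c_2]$. Policies and their path probabilities do not depend on $r$. Taking infima over policies, the new function $\tilde F_e$ satisfies
$$F_e(x-c_2)\le\tilde F_e(x)\le F_e(x-c_1).$$
These inequalities are preserved by averaging, and they imply the bounds on quantiles. ∎

In particular, quantiles are continuous in $r$ and jointly Borel in $(r,\alpha)$.

Write $\Delta(x,\rho)=[x-\rho,x+\rho]$. We use two standard facts about locally finite measures $\xi,\xi'$ on the line [19, Chapter 2].

* *Differentiation.* For $\xi$-almost every $x$, the ratio $\xi'(\Delta(x,\rho))/\xi(\Delta(x,\rho))$ tends, as $\rho\to0$, to the density of the part of $\xi'$ that is absolutely continuous with respect to $\xi$.
* *Maximal inequality.* The set on which the supremum of this ratio over $\rho$ exceeds $t$ has $\xi$-measure at most $C\xi'(\mathbb R)/t$, where $C$ is an absolute constant.

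For probability measures define the symmetric quantity
$$J(\xi,\xi')=\liminf_{n\to\infty}\frac n2(\xi\times\xi')\{|x-x'|\le1/n\}.$$

LEMMA 2. (i) *Suppose $J(\xi,\xi')<\infty$. Then $\xi$ and the singular part of $\xi'$ are mutually singular. The densities $f,f'$ of the absolutely continuous parts satisfy $\int ff'\le J(\xi,\xi')$.*

(ii) *Let $\xi_t,\xi'_t$, $t\in\mathbb R$, have quantile functions $q_t,q'_t$ which are continuous in $t$. Suppose that for all $\alpha,\alpha'$ the function $t\mapsto q_t(\alpha)-q'_t(\alpha')$ increases at rate at least $\gamma>0$. Then $\int J(\xi_t,\xi'_t)\,dt\le1/\gamma$.*

*Proof.* (i) By Fatou's lemma, the function $\liminf_n\frac n2\xi'(\Delta(x,1/n))$ has $\xi$-integral at most $J(\xi,\xi')$. It is infinite almost everywhere for the singular part of $\xi'$, and equals $f'$ Lebesgue almost everywhere.

(ii) The probability in the definition of $J$ is the area of
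$$\{(\alpha,\alpha'):|q_t(\alpha)-q'_t(\alpha')|\le1/n\}.$$
A fixed pair belongs to this set for a set of $t$ of length at most $2/(n\gamma)$. Apply Fubini's theorem and Fatou's lemma. ∎

LEMMA 3. *Assume* (C). *For almost every $r$ the following hold for all $i$ and all distinct $e,e'\in O(i)$:*

(i) $J(\mu_e,\mu_{e'})<\infty$;

(ii) *the supports of $\mu_e$ and $\mu_{e'}$ have different left endpoints;*

(iii) *$F_i$ is continuous.*

*Proof.* Vary $r_e$ alone. By Lemma 1, $Q_e(\alpha)-Q_{e'}(\alpha')$ increases at rate at least $1-\kappa$. Lemma 2(ii) and Fubini's theorem give (i). Letting $\alpha,\alpha'\downarrow0$, we see that the left endpoints agree for at most one value of $r_e$. This gives (ii).

Suppose (i) holds and some $\mu_i$ has an atom. Let $z>0$ be the largest mass of an atom over all states, attained at $(i,x)$. Choose $a$ with $F_{i,a}(x-)=F_i(x-)$. Then
$$z\le F_{i,a}(x)-F_{i,a}(x-)=\sum_{e\in O(i,a)}p_e\mu_e\{x\}\le z.$$
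Thus $\mu_e\{x\}=z$ for every $e\in O(i,a)$. By (i) and Lemma 2(i), there is only one such outcome. It has probability one and leads to another atom of mass $z$. Repeating the argument gives arbitrarily long paths of weight one, contrary to (3). ∎

LEMMA 4. *Assume* (C). *For almost every $r$ there is a rule $\delta(i,x)\in A(i)$, which is a step function of $x$ with finitely many steps, such that $F_i(x)=F_{i,\delta(i,x)}(x)$ for all $i$ and $x$.*

*Proof.* Fix $r$, $i$, and distinct $a,b\in A(i)$. Add $c\in\mathbb R$ to all rewards in $O(i,b)$, and write $Q_a(\alpha,c)$ and $Q_b(\alpha,c)$ for the resulting quantiles of $F_{i,a}$ and $F_{i,b}$.

By Lemma 1, $Q_b-Q_a$ is continuous in $c$ and increases at rate at least $1-\kappa$. It therefore has a unique zero $c(\alpha)$. Let $x(\alpha)$ be the common value of the two quantiles there. Both $c(\alpha)$ and $x(\alpha)$ are bounded in $\alpha$.

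Let $\alpha<\alpha'$, with corresponding points $(c,x)$ and $(c',x')$. Monotonicity in $\alpha$ and Lemma 1 give
$$x'\ge Q_b(\alpha,c')\ge x+(c'-c)\quad\text{if }c'\ge c,$$
$$x'\ge Q_a(\alpha,c')\ge x-\kappa(c-c')\quad\text{if }c'<c.$$
In both cases $z(\alpha)=x(\alpha)-\frac{1+\kappa}2c(\alpha)$ satisfies
$$z(\alpha')-z(\alpha)\ge\tfrac{1-\kappa}2|c(\alpha')-c(\alpha)|.$$
So $z$ is nondecreasing, and $c(\alpha)=\chi(z(\alpha))$ for a Lipschitz function $\chi$ on a compact interval.

By Banach's indicatrix formula, $\int\#\chi^{-1}(c)\,dc$ equals the variation of $\chi$. Hence $\chi^{-1}(c)$ is finite for almost every $c$. For such $c$, the sign of $Q_b(\alpha,c)-Q_a(\alpha,c)$, which is the sign of $c-\chi(z(\alpha))$, is a step function of $\alpha$.

The set of reward vectors for which this sign changes arbitrarily many times is a countable intersection of projections of Borel sets. It is thus Lebesgue measurable, and it is null by Fubini's theorem. So for almost every $r$ there are $0=\alpha_0<\dots<\alpha_n=1$ and actions $a_k$ with $Q_i=Q_{i,a_k}$ on $(\alpha_{k-1},\alpha_k)$.

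Put $\delta(i,x)=a_k$ when $\alpha_{k-1}\le F_i(x)<\alpha_k$. If $F_{i,a_k}(x)>F_i(x)$ there, then any $\alpha$ slightly above $F_i(x)$ would satisfy $Q_{i,a_k}(\alpha)\le x<Q_i(\alpha)$, a contradiction. Where $F_i(x)=1$, any fixed action will do. ∎

## 3. PATHS THAT END AT THE TARGET

In this section we assume (C), and fix $r\ne0$ and $\delta$ with the properties in Lemmas 3 and 4.

Let $I_e=\{x:\delta(i(e),x)=a(e)\}$, and extend this to paths by $I_{ue}=I_u\cap\psi_u(I_e)$. Each $I_u$ is a finite union of intervals. Suppose we start from $(i(u),x)$, use $\delta$, and replace the current target $y$ by $\psi_e^{-1}(y)$ after outcome $e$. Then the path $u$ has probability $p(u)1_{I_u}(x)$.

Let $\nu_u$ be $p(u)$ times the restriction to $I_u$ of the image of $\mu_{j(u)}$ under $\psi_u$. Since $\delta$ is a step function and there are no atoms, (2) gives
$$\mu_i=\sum_{e\in O(i)}\nu_e,\qquad \nu_u=\sum_{e\in O(j(u))}\nu_{ue}.\tag{4}$$

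Let $\Omega$ be the space of infinite paths, $\sigma$ the shift, and $[u]$ the set of paths beginning with $u$. By (4) there is a measure $m$ on $\Omega$ with $m[u]=\nu_u(\mathbb R)$. Its restriction $m_i$ to paths from $i$ is a probability measure.

The image under $B$ of $m$ restricted to $[u]$ is $\nu_u$. Indeed, for each extension $v$ of $u$, the corresponding parts of these two measures have equal mass and lie in $\psi_v[-R,R]$, whose length tends to zero as $|v|\to\infty$. In particular, *$B$ has distribution function $F_i$ under $m_i$*.

For a function $h$ on $S\times\mathbb R$, write $\int h\,d\mu=\sum_i\int h(i,\cdot)\,d\mu_i$. We also regard $h$ as the function $h(i(e_1),B(\omega))$ on $\Omega$. Define
$$(\mathcal Lh)(j,y)=\sum_{e:\,j(e)=j}p_e1_{I_e}(\psi_ey)\,h(i(e),\psi_ey).$$
Checking on cylinders shows that, for Borel $E\subset\Omega$,
$$m([u]\cap\sigma^{-|u|}E)=p(u)\int_E1_{I_u}(\psi_uB)\,dm_{j(u)}.\tag{5}$$
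It follows that $\int_{\sigma^{-1}E}h\,dm=\int_E\mathcal Lh\,dm$. Thus $\mathcal L$ preserves $\int h\,d\mu$, respects $\mu$-null sets, and has norm at most $|O|$ on $L^\infty(\mu)$.

Let $U_j=\{y:0<F_j(y)<1\}$. This is an open interval of full $\mu_j$-measure.

LEMMA 5. *As $n\to\infty$,*
$$\theta_n:=\sup_{i,x}\sum_{|u|=n,\ i(u)=i}p(u)\,1_{I_u\cap\psi_u(U_{j(u)})}(x)\longrightarrow0 .$$

*Proof.* Use $\delta$ from $(i,x)$, and let $(X_k,Y_k)$ be the state and target after $k$ steps. By the optimality of $\delta$, $V_k=F_{X_k}(Y_k)$ is a martingale in $[0,1]$, so it is absorbed at 0 and 1. The sum in the lemma equals $P(0<V_n<1)$.

By (2), $F_{X_k}(Y_k-s\beta^{-k})$ is a submartingale for every $s$. Take $s=2R\beta^n$. On $\{V_n<1\}$ we have $F_{X_n}(Y_n-2R)=0$. Therefore
$$E[V_n;\,V_n<1]\le E[V_n-F_{X_n}(Y_n-2R)]\le F_i(x)-F_i(x-2R\beta^n)\le\varepsilon_n,$$
where $\varepsilon_n\to0$ uniformly in $(i,x)$, by uniform continuity.

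It remains to handle small positive values of $V_n$. By Lemma 3(ii), there is $\eta>0$ such that, for each state $j$, the sets $\{0<F_e\le\eta\}$ with $e\in O(j)$ are disjoint. Let $p_*=\min_ep_e$, so that $V_{k+1}\le V_k/p_*$.

If $V_n\le\eta p_*^l$, then $V\le\eta$ during the next $l$ steps, and at each of them at most one outcome keeps $V$ positive. By (3), the conditional probability of $V_{n+l}>0$ is then at most $C_0\lambda_+^l$. Hence
$$\theta_{n+l}\le\varepsilon_n/(\eta p_*^l)+C_0\lambda_+^l.$$
Let $n\to\infty$ and then $l\to\infty$. ∎

LEMMA 6. *There is $K<\infty$ such that every nonnegative step function $h$ satisfies*
$$\limsup_{n\to\infty}\|\mathcal L^nh\|_{L^\infty(\mu)}\le K\int h\,d\mu .$$

*Proof.* We disregard values at finitely many points. Let $\operatorname{Var}h$ be the sum of the absolute jumps of $h$ over all states. Fix $k$ with $\theta_k\le1/6$.

For each path $u$ of length $k$, split $I_u\cap\psi_u(U_{j(u)})$ into finitely many disjoint open intervals $I$, and discard those with $\mu_{i(u)}(I)=0$. Summing over the remaining pairs, put
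$$(\Lambda h)(j,y)=\sum_{(u,I):\,j(u)=j}p(u)1_I(\psi_uy)\,h(i(u),\psi_uy).$$
This is a step function. It equals $\mathcal L^kh$ $\mu$-almost everywhere, because $\nu_u\le\mu_{i(u)}$.

For each pair, write $h$ for $h(i(u),\cdot)$ and $\operatorname{Var}_I$ for the variation inside $I$. Then
$$\operatorname{Var}(1_Ih)\le\operatorname{Var}_Ih+2\sup_Ih\le3\operatorname{Var}_Ih+\frac2{\mu_{i(u)}(I)}\int_Ih\,d\mu_{i(u)}.$$
Multiply by $p(u)$ and sum. Each jump of $h$ occurs in the terms $\operatorname{Var}_Ih$ with total weight at most $\theta_k$. So, with $C$ independent of $h$,
$$\operatorname{Var}\Lambda h\le\tfrac12\operatorname{Var}h+C\int h\,d\mu .$$
Since $\Lambda$ preserves the integral, $\limsup_n\operatorname{Var}\Lambda^nh\le2C\int h\,d\mu$. A nonnegative step function is bounded by its variation plus its integral. We may therefore take $K=(2C+1)|O|^k$. ∎

In particular, the functions $h_n=\mathcal L^n1$ satisfy
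$$K_1:=\sup_n\|h_n\|_{L^\infty(\mu)}<\infty,\qquad m(\sigma^{-n}E)\le K_1m(E).\tag{6}$$

LEMMA 7. (i) *There is a finite partition $\Omega_1,\dots,\Omega_q$ of $\Omega$ into shift invariant sets of positive measure, on each of which every invariant Borel function is $m$-almost surely constant.*

(ii) *There is a shift invariant measure $\bar m\le K_1m$ such that $m(E)\le\bar m(E)$ whenever $E\subset\sigma^{-1}E$.*

*Proof.* (i) Let $E=\sigma^{-1}E$. Apply Lemma 6 to $h(j,y)=p(u)1_{\{j=j(u)\}}1_{I_u}(\psi_uy)$, whose integral is $m[u]$. By (5),
$$m([u]\cap E)\le K\,m[u]\,m(E).$$
This inequality extends from cylinders $[u]$ to all Borel sets. Taking the set $E$ itself gives $m(E)=0$ or $m(E)\ge1/K$. Since $m$ is finite, (i) follows.

(ii) Let $\bar h$ be a weak\* limit point in $L^\infty(m)$ of $n^{-1}\sum_{k<n}h_k$, and put $\bar m=\bar hm$. Along a subsequence, $\bar m(E)=\lim n^{-1}\sum_{k<n}m(\sigma^{-k}E)$ for every $E$. All the assertions follow. ∎

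## 4. MODEL WITHOUT SHORT CYCLES

Let $\mu_{ik}$ be the image under $B$ of $m_i$ restricted to $\Omega_k$. Then
$$\mu_i=\mu_{i1}+\dots+\mu_{iq},$$
where some terms may be zero. The following is our main result.

THEOREM 1. *Assume* (C). *For almost every $r$, each $F_i$ is continuous, and the following hold for $k=1,\dots,q$ and $i\in S$.*

(i) *There is a constant $H_k\in[-\log\lambda_+,-\log\lambda_-]$, the information rate of $\Omega_k$, such that $-n^{-1}\log p(e_1\cdots e_n)\to H_k$ $m$-almost surely on $\Omega_k$.*

(ii) *The measure $\mu_{ik}$ is either absolutely continuous or singular. It is absolutely continuous if $H_k>\log(1/\beta)$ and singular if $H_k<\log(1/\beta)$.*

(iii) *For $\mu_{ik}$-almost every $x$, the local dimension of $\mu_i$ is*
$$\lim_{\rho\to0}\frac{\log\big(F_i(x+\rho)-F_i(x-\rho)\big)}{\log\rho}=\min\Big\{1,\frac{H_k}{\log(1/\beta)}\Big\}.$$

*Proof.* Choose a Lebesgue null Borel set $Z$ which carries the singular parts of all the $\mu_i$. Enlarge it by the countable group generated by the maps $\psi_e$. Then $\psi_e(Z)=Z$ for all $e$, and the event $\{B\in Z\}$ is shift invariant.

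For $\omega=e_1e_2\cdots$ put
$$w_n(\omega)=\mu_{i(e_1)}\big(\Delta(B(\omega),2R\beta^n)\big),\qquad g_n(\omega)=\log\frac{w_{n+1}(\omega)}{p_{e_1}w_n(\sigma\omega)} .$$
These are defined $m$-almost surely, and $w_0=1$. Telescoping gives
$$\log w_n(\omega)=\log p(e_1\cdots e_n)+\sum_{l=0}^{n-1}g_{n-1-l}(\sigma^l\omega).\tag{7}$$

On $[e]$, with $i=i(e)$ and $\Delta=\Delta(B,2R\beta^{n+1})$, we have
$$\exp g_n=\frac{\mu_i(\Delta)}{p_e\mu_e(\Delta)}.$$
The law of $B$ on $[e]$ is $\nu_e$, which is dominated by both $\mu_i$ and $\mu_e$. Applying the maximal inequality to this ratio and to its reciprocal shows that $\sup_n|g_n|$ has an exponential tail. It is therefore integrable for $m$ and for $\bar m$.

For $\nu_e$-almost every $x$, the rule $\delta(i,\cdot)$ equals $a(e)$ near $x$. For large $n$ we then have
$$\exp g_n=1+\sum_{e'\in O(i,a(e)),\ e'\ne e}\frac{p_{e'}\mu_{e'}(\Delta)}{p_e\mu_e(\Delta)} .$$
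By differentiation, $g_n$ converges almost surely to a finite limit $g\ge0$. The restriction of $\mu_e$ to $Z$ is its singular part, which is singular to each $\mu_{e'}$ by Lemmas 2 and 3. Hence
$$g=0\quad\text{almost surely on }\{B\in Z\}.\tag{8}$$

We use Maker's ergodic theorem [20]. For a finite invariant measure, if $g_n\to g$ almost surely and $\sup_n|g_n|$ is integrable, then $n^{-1}\sum_{l<n}g_{n-1-l}\circ\sigma^l$ converges almost surely to the conditional expectation of $g$ given the invariant sets. Together with Birkhoff's theorem, (7), and (8), this shows that $\bar m$-almost surely the limits
$$H=-\lim_n\frac{\log p(e_1\cdots e_n)}n,\qquad d=\lim_n\frac{\log w_n}{n\log\beta}$$
exist and satisfy
$$d\le H/\log(1/\beta),\quad\text{with equality if }B\in Z.\tag{9}$$

To pass to $m$, restrict attention to paths for which $g_n(\sigma^l\omega)$ has a finite limit for every $l$. They have full $m$-measure by (6). If the assertion just proved fails at such a path, it also fails at its shift. So the exceptional set $E$ satisfies $E\subset\sigma^{-1}E$, and $m(E)\le\bar m(E)=0$ by Lemma 7(ii).

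Differentiation with respect to Lebesgue measure shows that almost surely $d\le1$, and that $d=1$ when $B\notin Z$. Combining this with (9), almost surely
$$d=\frac H{\log(1/\beta)}\le1\ \text{ on }\{B\in Z\},\qquad d=1\le\frac H{\log(1/\beta)}\ \text{ on }\{B\notin Z\}.$$
By Lemma 7(i), both $H$ and the indicator of $\{B\in Z\}$ are almost surely constant on each $\Omega_k$. This proves (ii) and (iii), and the bounds in (i) come from (3). ∎

The next theorem can be applied without knowing an optimal rule.

THEOREM 2. *Assume* (C). *For almost every $r$ and every $i$:*

(i) *if $\lambda_+<\beta$, then $F_i$ has a density in $L^2$;*

(ii) *if $\lambda_->\beta$, then $F_i$ is continuous and singular.*

*Proof.* Theorem 1 gives (ii), and also absolute continuity in (i). In case (i), let $f_i$ and $\phi_u$ be the densities of $\mu_i$ and $\nu_u$, and put $t_n=C_0(\lambda_+/\beta)^n$. For $|u|=n$ we have $p(u)\beta^{-n}\le t_n$ and
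$$\phi_u(\psi_uy)=p(u)\beta^{-n}1_{I_u}(\psi_uy)f_{j(u)}(y),\qquad \phi_{ue}(\psi_uy)=p(u)\beta^{-n}1_{I_u}(\psi_uy)\phi_e(y).$$

Fix $\tau>0$. Use (4), and group distinct paths from $i$ by their longest common initial part $v$, which may be empty. This gives
$$f_i\min(f_i,\tau)\le\sum_{|u|=n}\phi_u\min(\phi_u,\tau)+\sum_{|v|<n}\sum_{e\ne e'}\phi_{ve}\phi_{ve'} .$$
Integrate, change variables, and sum over $i$. The weights $p(u)1_{I_u}(\psi_uy)$ of the paths of length $l$ ending at $j$ add up to $h_l(j,y)$. So (6) yields
$$\sum_i\int f_i\min(f_i,\tau)\le K_1\sum_j\int f_j\min(t_nf_j,\tau)+K_1\sum_{l\ge0}t_l\sum_j\sum_{\substack{e,e'\in O(j)\\e\ne e'}}\int\phi_e\phi_{e'} .$$
The first term on the right tends to zero as $n\to\infty$, by dominated convergence. The second is finite by Lemmas 2 and 3, and does not depend on $\tau$. Let $\tau\to\infty$. ∎

COROLLARY 1. *Suppose $\beta^\ell<1/2$ and every action has $N\ge2$ equally likely outcomes. For almost every $r$, each $F_i$ has an $L^2$ density if $N\beta>1$. If $N\beta<1$, it is singular, with local dimension $\log N/\log(1/\beta)$ at $\mu_i$-almost every point.*

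*Proof.* Here $\lambda_-=\lambda_+=1/N$. ∎

COROLLARY 2. *Let $\beta\in(0,1)$ be arbitrary and $\lambda_+<1$. Choose $n$ with $\beta^n<1/2$, and let the reward of each outcome depend on the stage modulo $n$. For almost every such periodic reward vector, the conclusions of Theorems 1 and 2 hold, with the numbers $\lambda_\pm$ of the original model.*

*Proof.* Record the stage modulo $n$ in the state. Every cycle of the new model has length at least $n$. It projects to a closed path of the original model, so its geometric mean probability lies in $[\lambda_-,\lambda_+]$. ∎

*Remark 1.* The constant $1/2$ in (C) cannot be increased. Take one state and one action with two equally likely outcomes. There are Pisot numbers $1/\beta$ arbitrarily close to 2 from below. For these, $\lambda_+<\beta$, but the law of $B$ is singular for every $r$ [8].

Nor can the exceptional rewards be removed. Let $\beta=1/3$, with equally likely rewards $0,1,2,3$. The characteristic function of $B$ has the same nonzero value at all the points $2\pi3^n$, $n\ge0$. So there is no density, although $N\beta>1$.

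Theorem 1 does not say which type occurs when $H_k=\log(1/\beta)$.

With one state and one action, $m$ is a product measure and the information rate is the entropy $-\sum p_e\log p_e$. With several actions, it need not lie between their entropies.

EXAMPLE 1. Take one state, two actions $a,b$, and $\beta=1/9$. Each action has $N$ *inner* outcomes of probability $1/(2N)$ and $N'$ *outer* outcomes of probability $1/(2N')$. Their rewards lie in the following intervals.

| | inner | outer |
|---|---|---|
| $a$ | $(0,1/8)$ | $(1/4,3/8)$ |
| $b$ | $(1/2,5/8)$ | $(-2,-1)$ |

Let $\Phi$ be the distribution function of a discounted sum of independent rewards, each chosen uniformly from the $2N$ inner outcomes. It rises from 0 to $1/2$ on $[0,1/4]$, and from $1/2$ to 1 on $[1/2,3/4]$.

Substitute $\Phi$ in the right side of (2). Action $a$ gives $\Phi(x)$ for $x\le1/4$, and action $b$ gives $\Phi(x)$ for $x\ge1/4$. Neither ever gives less. Hence $T\Phi=\Phi$. By backward induction, $T^n\Phi$ is the minimal risk for the first $n$ discounted rewards plus $\beta^n$ times an independent variable of law $\Phi$. It therefore converges weakly to the minimal risk, which must equal $\Phi$.

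(i) Let $N=5$ and $N'=1$. Since $10\beta>1$, Corollary 1 for one action shows that $\Phi$ has an $L^2$ density for almost all these rewards. Under any policy, however, inner outcomes have limiting frequency $1/2$. The number of paths of length $n$ with $n/2+o(n)$ inner outcomes is $(4\sqrt5)^{n+o(n)}$, and $4\sqrt5<9$. So a single Lebesgue null set carries $B$ under *every* policy.

(ii) Let $N=1$ and $N'=25$. Now $\Phi$ is a Cantor function. Each action has entropy $\log10>\log9$. By Theorem 1 for one action, both constant policies give $B$ a density for almost all these rewards, while the minimal risk is singular.

## 5. MODEL WITH ARBITRARY CYCLES

In this section (C) is not assumed, and nothing is required of the optimal rule. Put
$$M=\Big\lfloor\frac1{1-\beta^\ell}\Big\rfloor,\qquad s=\max_i\sum_{e\in O(i)}p_e^2 .$$
The sum runs over the outcomes of all actions at $i$.

THEOREM 3. *Let $\beta\in(0,1)$. If $Ms<\beta$, and in particular if $s<\beta(1-\beta)$, then for almost every $r$ each $F_i$ has a density in $L^2$.*

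*Proof.* For a path $u=e_1\cdots e_k$ define $z(u)\in\mathbb R^O$ by $z_e(u)=\sum_n\beta^{n-1}1_{\{e_n=e\}}$. Then $\psi_u(y)=\langle z(u),r\rangle+\beta^ky$. Call two paths of length $k$ from the same state *close* if
$$\|z(u)-z(u')\|_\infty\le2\beta^k/(1-\beta).$$

First we count the paths close to a given $u$. Let $u'=vw$ be one, with $|v|=n<k$. The vector $y=\beta^{-n}(z(u)-z(v))$ depends only on $u$ and $v$, and
$$\|y-z(w)\|_\infty\le\eta:=2\beta^{k-n}/(1-\beta).$$
The first outcome $e$ of $w$ must satisfy $y_e\ge1-\eta$. On the other hand,
$$\sum_{e\in O(i(w))}|y_e|\le\frac1{1-\beta^\ell}+|O|\eta .$$
So once $k-n$ exceeds a fixed constant, there are at most $M$ choices for the outcome following $v$. Thus at most $CM^k$ paths are close to $u$, with $C$ independent of $k$. Fix $k$ with $C(Ms/\beta)^k\le1/2$.

Next, let each $F_i^0$ be the uniform distribution function on $[0,1]$, and put $F^n=T^nF^0$. By backward induction, $F^n_i$ is the minimal risk for the first $n$ discounted rewards plus $\beta^n$ times an independent uniform variable. It converges weakly to $F_i$. As in Lemma 1, its quantiles increase in each $r_e$ at a rate between 0 and $1/(1-\beta)$. It has a density $f_i^n\le\beta^{-n}$.

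The derivative of a finite minimum of Lipschitz functions equals one of their derivatives almost everywhere. Hence
$$f_i^{n+k}\le\sum_{|u|=k,\ i(u)=i}p(u)f_u^n,\qquad f_u^n=\beta^{-k}f^n_{j(u)}\circ\psi_u^{-1}.\tag{10}$$
Fix a unit cube $D\subset\mathbb R^O$, and let $E_n=\max_i\int_D\int(f_i^n)^2\,dx\,dr<\infty$.

If $u,u'$ are not close, then for some $e$ the differences of the quantiles of $f_u^n$ and $f_{u'}^n$, taken in a suitable order, increase in $r_e$ at rate at least $\beta^k$. Lemma 2 gives
$$\int_D\int f_u^nf_{u'}^n\,dx\,dr\le\beta^{-k}.$$
For close pairs, use $2p(u)p(u')f_u^nf_{u'}^n\le(p(u)f_u^n)^2+(p(u')f_{u'}^n)^2$, and note that $\sum p(u)^2\le s^k$ over the paths from one state. Squaring (10) and integrating, we obtain
$$E_{n+k}\le C(Ms/\beta)^kE_n+C'\le\tfrac12E_n+C',$$
with $C'$ independent of $n$.

So the sequence $E_{nk}$ is bounded. By Fatou's lemma, for almost every $r\in D$ a subsequence of $f_i^{nk}$ is bounded in $L^2$. A weak limit of it is a density for $F_i$. ∎

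## 6. VALUE ITERATION

Let $B_n$ be the discounted reward of the first $n$ stages, and $F_n^*(i,x)$ the corresponding minimal risk. Choose $b<\min_er_e$ and $d>\max_er_e$, and put $b_n=b\beta^n/(1-\beta)$ and $d_n=d\beta^n/(1-\beta)$. By [1, Theorem 5(iii)], the approximation $F_n^*(i,x-b_n)$ to $F_i(x)$ has error at most
$$W_n(i,x)=F_n^*(i,x-b_n)-F_n^*(i,x-d_n).$$
This bound can be computed by the algorithm in [1, Section 5].

COROLLARY 3. *Assume* (C). *For almost every $r$ and $\mu_{ik}$-almost every $x$,*
$$\lim_{n\to\infty}W_n(i,x)^{1/n}=\max\{\beta,\exp(-H_k)\}.$$
*In the setting of Corollary 1, the limit at $x=Q_i(\alpha)$ is $\max\{\beta,1/N\}$ for almost every risk level $\alpha\in(0,1)$.*

*Proof.* There is $c>0$ such that $b_n+c\beta^n\le B-B_n\le d_n-c\beta^n$ on every path. Put $C=(d-b)/(1-\beta)$. Comparing events and taking infima over policies gives
$$F_i(x+c\beta^n)\le F_n^*(i,x-b_n)\le F_i(x+C\beta^n),$$
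$$F_i(x-C\beta^n)\le F_n^*(i,x-d_n)\le F_i(x-c\beta^n).$$
Thus $W_n(i,x)$ lies between $\mu_i(\Delta(x,c\beta^n))$ and $\mu_i(\Delta(x,C\beta^n))$, and Theorem 1(iii) applies. The last assertion follows because $Q_i$ maps Lebesgue measure on $(0,1)$ to $\mu_i$. ∎
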